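\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\HYB}{\mathrm{HYB}}
\newcommand{\CRED}{\mathrm{CRED}}
\newcommand{\DISC}{\mathrm{DISC}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Credits plus Discounts in Congestion Pricing:\\ Near-Optimal Toll Relief under Regular Values of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Toll relief for low-income travelers usually takes the form of a credit or a discount. Earlier work compares these two instruments with each other. We compare them, and their combination, with the best incentive-compatible mechanism that hands out no cash. Societal cost weights eligible users' costs by $\lambda>1$, and other users' costs and toll revenue by one. Eligible users have private, time-invariant values of time (VoTs) with regular, or merely quasi-regular, distributions.

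We give a hybrid rule that depends only on $\lambda$: a credit, set for each origin-destination pair, fully covers a prescribed share of eligible users, and further tolls are discounted by the fraction $1-1/\lambda$. On every network and at any tolls, the rule is within a factor $1+1/\sqrt2$ of every mechanism with the same lane flows, provided that all pairs have the same VoT distribution up to scale. A second rule drops this proviso and has a factor below $e$. With suitable tolls, allowed on all lanes, the same factors hold against the global optimum. Uniformly in $\lambda$, both constants are optimal among rules that fix the covered share in advance. For Pareto VoTs with a common index, a hybrid is exactly optimal. Neither instrument suffices alone: the best discount policy can lose an unbounded factor, and the best credit policy loses a worst-case factor of $(1+o(1))\ln\lambda$ as $\lambda\to\infty$.
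\end{abstract}

\section{Introduction}

Tolls give scarce road space to those who will pay the most for it, and so tend to push low-income travelers onto slower lanes. Agencies have responded in two ways. Credit-based congestion pricing (CBCP) gives each eligible user a budget to spend on tolls. Discount-based congestion pricing (DBCP) lowers the tolls that eligible users pay.

Chiu, Jalota and Pavone \cite{CJP} placed both policies in one routing game. On a single highway, they showed that which policy gives eligible users more express lane access depends on values of time (VoTs) and on the latency function. Their experiments show that the ranking by societal cost also varies. They asked for a welfare comparison on general networks, for a principled way to choose policy parameters, and for hybrid policies that improve on both pure ones.

Behind these questions lies a more basic one. An agency could use tiered rebates, lotteries, permits, or menus of subscriptions. How much does it lose by using only a credit and a discount? We answer this when society values a dollar of revenue like a dollar to an ineligible user, and a dollar to an eligible user $\lambda>1$ times as much. Under a regularity condition on eligible users' VoTs, the two instruments together lose at most a small constant factor on any network. Neither has this property alone.

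Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} gives the model. Our contributions, all under the two assumptions just described, are as follows.
\begin{enumerate}
\item In Section \ref{sec:char}, we show that a credit acts as a floor on VoTs and a discount as a multiplier. We then reduce the comparison with all mechanisms, on all networks, to an inequality in two real variables.

\item In Section \ref{sec:hybrid}, we give a hybrid rule with approximation factor $1+1/\sqrt2$ when all origin-destination (OD) pairs have the same VoT distribution up to scale. A second rule has a factor below $e$ without this condition. Each rule fixes, from $\lambda$ alone, the discount and the share of eligible users who pay nothing. The factors hold at any tolls against mechanisms with the same lane flows, and against all mechanisms when every lane can be tolled. We prove lower bounds for rules of this kind that match both constants uniformly in $\lambda$. For Pareto VoTs with a common index, we give an exactly optimal hybrid.

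\item In Section \ref{sec:pure}, we show that optimized DBCP policies can lose an unbounded factor for every $\lambda$. The worst-case factor of optimized CBCP policies is $(1+o(1))\ln\lambda$, and so is that of the better of the two.
\end{enumerate}
Section \ref{sec:conclusion} lists what remains open.

\paragraph{Notation}
We write $s^+:=\max\{s,0\}$, and $\one\{\cdot\}$ for an indicator. Derivatives of locally Lipschitz functions are taken almost everywhere.

\section{Related Work}\label{sec:related}

Credit-based pricing goes back to Kockelman and Kalmanje \cite{KK}. Jalota et al.\ \cite{JLBP} studied non-tradeable credits given only to eligible users. Chiu et al.\ \cite{CJP} added out-of-pocket payments, discounts and general networks, and we adopt their policies and societal cost. Other work designs group-specific tolls \cite{Mah} or cash refunds \cite{JSG}. These papers optimize within a chosen class of policies, whereas we bound the loss against all mechanisms that must elicit VoTs. Jalota et al.\ \cite{JDE} study a different question of simplicity, that of static versus dynamic tolls.

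Weitzman \cite{Wei} observed that rationing can serve redistribution better than prices do. Optimal mechanisms in a single market are known when payments are socially costly \cite{HR08} and when agents carry welfare weights \cite{ADK,KW}. In particular, Kang and Watt \cite{KW} show that a free allowance combined with a nonlinear subsidy can be optimal. The idea of pairing the two is therefore not ours. Those mechanisms are computed from the whole type distribution. Our results concern a linear discount chosen without that distribution, on a congested network shared with unsubsidized users. They are simple-versus-optimal guarantees in the sense of \cite{HR09}. Our distributional assumption is the quasi-regularity of Feng and Jin \cite{FJ}, who trace it to an extended version of \cite{HR08}.

Our methods use two standard tools. Proposition \ref{prop:levels} is a form of Myerson's payment identity \cite{Mye}. Proposition \ref{prop:exist} obtains tolls as multipliers of capacity constraints, as in the theory of tolls for heterogeneous users \cite{FJM,KaK}. The reduction to a network-free inequality is in the spirit of Roughgarden \cite{Rou}. Cole et al.\ \cite{CDR} studied routing in which toll payments count toward social cost.

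\section{Hybrid Policies and Mechanisms}\label{sec:model}

\subsection{Setup}

A network has a finite set $\A$ of lanes. Lane $a$ has a continuous, nonnegative, nondecreasing latency function $\ell_a$. There are finitely many OD pairs $j$. Each has a finite set of routes (sets of lanes), a mass $d_j$ of non-atomic eligible users, and a finite mass of ineligible users. User $i$ has a time-invariant VoT $v_i>0$, and VoTs are integrable. We index the eligible users of pair $j$ by their quantile $z\in(0,1)$, so that their VoT $v_j(z)$ is nondecreasing.

A \emph{plan} is a probability distribution over routes, read as the share of trips made on each. If user $i$ takes lane $a$ with probability $y_{i,a}$, the lane flow is $x_a=\int y_{i,a}\,di$. Her travel time is $t_i=\sum_a y_{i,a}\ell_a(x_a)$. If she pays $p_i$, her cost is $v_it_i+p_i$. A horizon of $T$ periods is covered by taking $T$ copies of each lane and letting a route specify one path per period.

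A \emph{highway} consists of an express lane and a parallel general purpose lane. A \emph{corridor} is a chain of highways, of which each OD pair traverses a subchain.

As in \cite{CJP}, societal cost is $\lambda_E$ times eligible users' costs, plus $\lambda_I$ times ineligible users' costs, minus $\lambda_R$ times revenue.

\begin{assumption}\label{as:weights}
$(\lambda_E,\lambda_I,\lambda_R)=(\lambda,1,1)$ with $\lambda>1$.
\end{assumption}

The case study in \cite{CJP} includes $\lambda=10$, $11$ and $15$. With $\beta:=1-1/\lambda\in(0,1)$, societal cost equals
\begin{equation}
f=\lambda\int_{\text{eligible}}(v_it_i+\beta p_i)\,di+\int_{\text{ineligible}}v_it_i\,di .
\end{equation}

\begin{assumption}[Quasi-regularity]\label{as:reg}
For each $j$, the function $g_j(z):=(1-z)v_j(z)/z$ is nonincreasing.
\end{assumption}

This holds for all \emph{regular} distributions, those for which $(1-z)v_j(z)$ is concave. Examples are log-concave densities, Pareto distributions with finite mean, and the single eligible group of \cite[Section 5]{CJP}. The assumption excludes gaps in the support: it makes $v_j$ locally Lipschitz, with
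\begin{equation}\label{eq:vprime}
0\le v_j'(z)\le \frac{v_j(z)}{z(1-z)}.
\end{equation}
Ineligible users' VoTs are unrestricted. Both assumptions are in force unless stated otherwise.

\subsection{Hybrid Policies}

A \emph{hybrid policy} consists of tolls $\tau\in\mathbb{R}^{\A}_{\ge0}$, a discount $\alpha\in[0,1)$, and a credit $B_j\ge0$ for each pair. The \emph{bill} of user $i$ is $b_i=\sum_a y_{i,a}\tau_a$. An ineligible user pays $b_i$. An eligible user of pair $j$ pays
\[
p_i=(1-\alpha)(b_i-B_j)^+ .
\]
In an \emph{equilibrium}, every user's plan minimizes her cost at the resulting latencies.

The case $\alpha=0$ is CBCP. Under DBCP there is no credit, and we allow each lane its own discount in $[0,1]$, as in \cite{CJP}. Let $\CRED$ and $\DISC$ be the infima of $f$ over all equilibria of all CBCP and DBCP policies, respectively.

\begin{definition}[\textbf{Calibration}]
An equilibrium has \emph{floors} $w_j>0$ and \emph{exempt shares} $q_j\in(0,1]$ if, for each pair $j$:
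\begin{enumerate}
\item $B_j$ is the bill of some plan that minimizes $w_jt+(1-\alpha)b$; and
\item at least a share $q_j$ of the eligible users pay nothing.
\end{enumerate}
For $q\in(0,1)$, it is \emph{$q$-calibrated} if this holds with $q_j=q$ and $w_j=v_j(q)$ for all $j$.
\end{definition}

In words, the credit equals the bill that the user at quantile $q$ would run up under the discount alone. We call $(\alpha,q)$ a \emph{rule}. Let $\HYB(\alpha,q)$ be the infimum of $f$ over all $q$-calibrated equilibria of hybrid policies with discount $\alpha$.

\subsection{Mechanisms}

\begin{definition}[\textbf{Mechanism}]
A mechanism measurably assigns a plan and a payment to every user, so that for all eligible users $i,i'$ of the same pair,
\begin{equation}\label{eq:IC}
p_i\ge0\qquad\text{and}\qquad v_it_i+p_i\le v_it_{i'}+p_{i'} .
\end{equation}
We write $\OPT$ for the infimum of $f$ over all mechanisms.
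\end{definition}

This benchmark is generous. The designer knows all distributions, may dictate the routes of ineligible users, and faces no participation constraints. She only cannot observe an eligible user's VoT or hand out cash. If cash were allowed, $f$ would be unbounded below. Every CBCP, DBCP or hybrid equilibrium is a mechanism.

\section{Equilibria Characterization}\label{sec:char}

\subsection{Credits as Floors on VoTs}

\begin{proposition}\label{prop:floor}
Fix a hybrid policy and the lane latencies.
\begin{enumerate}
\item Suppose a plan of pair $j$ with time $t^\circ$ and bill $B_j$ minimizes $wt+(1-\alpha)b$, and consider an eligible user of that pair with VoT $v$. If $v<w$, her best responses are the plans with $(t,b)=(t^\circ,B_j)$. If $v\ge w$, they are the minimizers of $vt+(1-\alpha)b$ that have $b\ge B_j$. If $v>w$, every minimizer has $b\ge B_j$.
\item An equilibrium in which exactly a share $q\in(0,1)$ of each pair's eligible users pay nothing is $q$-calibrated.
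\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:floor}.
\end{proof}

Thus an eligible user routes like an ineligible user with VoT $\max\{v,w_j\}/(1-\alpha)$. The second part gives a test for calibration that needs only account balances.

\subsection{Existence of Calibrated Equilibria}

\begin{proposition}\label{prop:exist}
Fix $\alpha$, and fix $w_j,q_j$ with $v_j\le w_j$ on $(0,q_j)$. Take any mechanism, with flow $x^\star$, and any $\delta>0$. Then some hybrid policy with discount $\alpha$ has an equilibrium with these floors and exempt shares whose flow $x$ satisfies
\begin{equation}\label{eq:match}
\tau\cdot x^\star\le\tau\cdot x,\qquad \ell_a(x_a)\le\ell_a(x_a^\star)+\delta\quad\forall a\in\A .
\end{equation}
On a corridor, the general purpose lanes can be left untolled, provided that the mechanism uses no express lane slower than the adjacent general purpose lane.
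\end{proposition}
\begin{proof}
See Appendix \ref{app:exist}.
\end{proof}

\subsection{Reduction to a Network-Free Inequality}

For $z\in(0,1)$, define
\[
K_j(z):=\int_0^z v_j(s)\,ds+\beta(1-z)v_j(z),
\]
and set $K_j(0):=0$ and $K_j(1):=\int_0^1v_j$. Up to the factor $\lambda d_j$, this is the societal cost of delaying the bottom share $z$ of eligible users by one unit of time. The first term is the value of their time. The second accounts for the payment $v_j(z)$ that all other eligible users must make to avoid the delay.

\begin{proposition}\label{prop:levels}
Suppose the times and payments of pair $j$'s eligible users satisfy \eqref{eq:IC}. Let $n_j(s)$ be the share of them whose time exceeds $s$. Then
\[
\int_0^1\big(v_j(z)t(z)+\beta p(z)\big)\,dz\ \ge\ \int_0^\infty K_j(n_j(s))\,ds ,
\]
with equality if a positive share pays nothing.
\end{proposition}
\begin{proof}
See Appendix \ref{app:levels}.
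\end{proof}

Given a flow, let $f_0$ be the societal cost that would result if every user paid nothing and had the travel time of her pair's fastest route.

\begin{theorem}[\textbf{Reduction}]\label{thm:reduce}
Fix $\alpha,w_j,q_j$ as in Proposition \ref{prop:exist}. Let
\[
\psi_j(z):=\frac{\max\{v_j(z),w_j\}}{\lambda(1-\alpha)},
\]
extended to $z\in\{0,1\}$ by limits. Suppose there are constants $1\le m\le\rho$ such that
\begin{equation}\label{eq:cert}
K_j(z)+m\,\psi_j(z)(r-z)\le\rho K_j(r)
\end{equation}
for all $j$, all $r\in[0,1]$, and all $z\in\{0\}\cup[q_j,1]$ with $\psi_j(z)<\infty$. Then on every network:
\begin{enumerate}
\item[(a)] At any tolls, every equilibrium with this discount, these floors and these exempt shares satisfies $f-f_0\le\rho(f^\star-f_0)$, where $f^\star$ is the cost of any mechanism with the same lane flows.
\item[(b)] The infimum of $f$ over all tolls and all such equilibria is at most $\rho\,\OPT$.
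\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:reduce}.
\end{proof}

We say that a rule \emph{has guarantee $\rho$} if (a) and (b) hold for its calibrated equilibria. Part (a) implies $f\le\rho f^\star$. It is stronger than that, because it discards the travel time that nobody can avoid.

\begin{remark}
In \cite{CJP}, general purpose lanes cannot be tolled. Part (a) applies to that model on every network, since it holds at any tolls. Part (b) may need tolls on any lane. On corridors it holds with express lane tolls alone, against all mechanisms that meet the proviso in Proposition \ref{prop:exist}. Any scheme in which users can switch to a free general purpose lane without paying more meets that proviso.
\end{remark}

\section{Hybrid vs Optimal}\label{sec:hybrid}

\subsection{Case 1: A Common VoT Distribution}

Our main result covers, in particular, every network with one OD pair.

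\begin{theorem}\label{thm:common}
Suppose the functions $v_j$ are positive multiples of one another. Then, on every network, the rule
\[
\alpha=\beta,\qquad q=\frac{\sqrt2\,\beta}{1+\sqrt2\,\beta}
\]
has guarantee $1+1/\sqrt2<1.71$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:common}.
\end{proof}

For $\lambda=10$, the rule exempts about $56\%$ of eligible users and discounts tolls beyond the credit by $90\%$. The two instruments do different jobs. The discount makes eligible users compete for road space as strongly as their societal weight warrants. The credit stops the toll from separating the lowest VoTs from one another, which would save little in time costs but raise the payment of every eligible user above them.

\subsection{Case 2: Different VoT Distributions}

\begin{theorem}\label{thm:general}
For arbitrary $v_j$ satisfying Assumption \ref{as:reg}, on every network, the rule
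\[
\alpha=\beta,\qquad q=1-e^{-\beta}
\]
has guarantee $1+(e^\beta-1)/\beta$, which lies between $2$ and $e$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

\subsection{Tightness and Exact Optimality}

For both rules, a single highway is already a worst-case network.

\begin{theorem}\label{thm:lower}
Fix $\lambda>1$ and any rule $(\alpha,q)$, and let $\phi:=q/(1-q)$. Consider the supremum of $\HYB(\alpha,q)/\OPT$ over single highways with regular VoTs.
\begin{enumerate}
\item With one OD pair, the supremum is at least
\begin{equation}\label{eq:lower}
1+\max\left\{\frac{\beta}{\phi},\ \frac{(1+\phi)\ln(1+\phi)-\phi}{\beta\phi}\right\}.
\end{equation}
This equals $1+1/\sqrt2$ for the rule of Theorem \ref{thm:common}. It is always at least $e/(e-1)>1.58$, and its infimum over $q$ tends to $1+1/\sqrt2$ as $\lambda\downarrow1$.
\item With two OD pairs sharing the highway, the supremum is at least $1+(e^\beta-1)/\beta$.
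\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Hence the rule of Theorem \ref{thm:general} is the best rule for each $\lambda$. The constant of Theorem \ref{thm:common} is the best that rules can guarantee for all $\lambda$ at once. Knowing the distribution can remove the loss entirely.

\begin{theorem}\label{thm:pareto}
Suppose $v_j(z)=c_j(1-z)^{-1/k}$ for some $k>1$ and $c_j>0$. Let $\alpha=(\lambda-1)/(\lambda-1+k)$. There is a share $q$, depending only on $\lambda$ and $k$, such that $(\alpha,q)$ has guarantee $1$ on every network.
\end{theorem}
\begin{proof}
See Appendix \ref{app:pareto}.
\end{proof}

\begin{remark}\label{rem:needed}
Some condition on VoTs is necessary. Without Assumption \ref{as:reg}, even the best hybrid policy can lose an unbounded factor on a single highway (Appendix \ref{app:needed}).
\end{remark}

\section{Budget vs Discount}\label{sec:pure}

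We now return to the pure policies, and let each be optimized with full knowledge of the instance.

\begin{theorem}\label{thm:pure}
Let $\Lambda$ be the positive solution of $\Lambda=1+\ln(1+\lambda\Lambda)$. Asymptotics refer to $\lambda\to\infty$.
\begin{enumerate}
\item On every network, $\CRED\le(\Lambda/\beta)\,\OPT$, and $\Lambda/\beta=(1+o(1))\ln\lambda$.
\item For every $\lambda>1$, the ratio $\DISC/\OPT$ is unbounded over single highways with one OD pair and regular VoTs.
\item There are single highways with one OD pair and regular VoTs on which
\[
\min\{\CRED,\DISC\}\ge(1-o(1))\ln\lambda\cdot\OPT .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:pure}.
\end{proof}

In words, an agency that must choose one instrument has a worst-case guarantee only if it chooses credits. A discount can ration a nearly sufficient lane only by charging every eligible user who takes it. A credit rations for free, but a credit large enough to displace ineligible users treats very different VoTs alike. On the instances in part 3, the rule of Theorem \ref{thm:common} beats both optimized pure policies by a factor of order $\ln\lambda$.

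\section{Conclusion and Future Work}\label{sec:conclusion}

Under Assumptions \ref{as:weights} and \ref{as:reg}, a credit and a uniform discount together come within a small constant of the best mechanism, while neither does so alone. The discount and the exempt share require no estimates of VoTs or latencies. Choosing the best tolls still requires them.

Several questions remain. Theorem \ref{thm:lower} concerns rules that fix $q$ in advance, and we do not know the exact factor for hybrids tuned to each instance. Our lower bounds use express lanes with nearly hard capacities, so milder latency functions may allow better bounds. We also leave open global guarantees on general networks with untollable lanes, a single credit shared by all OD pairs, and arbitrary private variation of VoTs over time.

\appendix

\section{Section \ref{sec:char} Proofs}

We drop the index $j$ when a single pair is under discussion.

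\subsection{Proof of Proposition \ref{prop:floor}}\label{app:floor}

Write $\bar\alpha:=1-\alpha$.

\paragraph{Part 1.} If $v<w$, every plan satisfies
\[
vt+\bar\alpha(b-B)^+\ \ge\ \frac vw\big(wt+\bar\alpha(b-B)\big)\ \ge\ vt^\circ .
\]
The first inequality is an equality exactly when $b=B$. The second is then an equality exactly when $t=t^\circ$.

If $v>w$, let a plan with values $(t,b)$ minimize $vt+\bar\alpha b$. Adding the optimality inequalities for $v$ and $w$ gives $t\le t^\circ$. Optimality for $w$ then gives $b\ge B$. So for every $v\ge w$, some minimizer of $vt+\bar\alpha b$ has $b\ge B$. The claim follows because $(b-B)^+\ge b-B$, with equality exactly when $b\ge B$.

\paragraph{Part 2.} By \eqref{eq:IC}, all non-payers have the same time $t^\circ$, while payers have smaller times and weakly larger VoTs. Since $v(\cdot)$ is continuous, $w:=v(q)$ is a limit both of payers' VoTs and of non-payers' VoTs.

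Let $U(v)$ and $U_0(v)$ be the minima over plans of $vt+\bar\alpha(b-B)^+$ and of $vt+\bar\alpha(b-B)$. Both are continuous in $v$. At a non-payer's VoT, $U(v)=vt^\circ$. A payer's plan minimizes the linear objective locally, hence globally, so $U=U_0$ at her VoT. For a non-payer's bill $b^\circ\le B$, it follows that
\[
wt^\circ=U_0(w)\le wt^\circ+\bar\alpha(b^\circ-B)\le wt^\circ .
\]
Thus $b^\circ=B$, and the non-payer's plan minimizes $wt+\bar\alpha b$. \qed

\subsection{Proof of Proposition \ref{prop:exist}}\label{app:exist}

Define integrable weights
\begin{equation}\label{eq:omega}
\omega_i:=\begin{cases}v_i,& i\text{ ineligible},\\ \max\{v_i,w_j\}/(1-\alpha),& i\text{ eligible in pair }j.\end{cases}
\end{equation}
An assignment of plans gives lane flows $x$ and weighted flows $\xi_a:=\int\omega_iy_{i,a}\,di$. Assignments form a convex, weak-$*$ compact subset of $L^\infty$. So the set $Z\subset\mathbb{R}^{2|\A|}$ of attainable $(x,\xi)$ is convex and compact.

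Choose $\varepsilon>0$ with $\ell_a(x_a^\star+\varepsilon)\le\ell_a(x_a^\star)+\delta$ for all $a$. Let $Z_\varepsilon$ be the part of $Z$ on which $x_a\le x_a^\star+\varepsilon$ for all $a$. A continuous variational inequality on a nonempty compact convex set has a solution \cite{KS}. Hence some $(x,\xi)\in Z_\varepsilon$ minimizes $\ell(x)\cdot\xi'$ over $(x',\xi')\in Z_\varepsilon$.

The mechanism satisfies the capacity constraints strictly, so Slater's condition holds. There are therefore multipliers $\tau\ge0$, with $\tau_a(x_a^\star+\varepsilon-x_a)=0$, such that $(x,\xi)$ minimizes $\ell(x)\cdot\xi'+\tau\cdot x'$ over all of $Z$. This gives \eqref{eq:match}.

The last objective equals $\int(\omega_it_i+b_i)\,di$ at the fixed latencies $\ell(x)$. After a change on a null set, every user therefore minimizes $\omega_it+b$. In pair $j$, the eligible users with $v_i\le w_j$ all have the same weight. Replace their plans by their average, which remains a minimizer and leaves $x$ unchanged. Let $B_j$ be its bill. By Proposition \ref{prop:floor}, this is an equilibrium with the required floors and exempt shares.

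On a corridor, impose the capacity constraints only on express lanes. It remains to check the latency bound on general purpose lanes. Consider one highway, with express flow $x_1$ and general purpose flow $x_2$, whose sum is fixed. If $x_1\ge x_1^\star$, then $x_2\le x_2^\star$. Otherwise $\tau_1=0$, $x_2>0$ and $x_1^\star>0$, so $\ell_2(x_2)\le\ell_1(x_1)\le\ell_1(x_1^\star)\le\ell_2(x_2^\star)$. \qed

\subsection{Proof of Proposition \ref{prop:levels}}\label{app:levels}

We begin with a sorting fact. Let $\Phi$ be convex, and suppose each user's time $t_i$ minimizes $s\mapsto\omega_is+\Phi(s)$. At any point $s$ where $\Phi$ is differentiable,
\begin{equation}\label{eq:sort}
t_i>s\ \Rightarrow\ \omega_i\le-\Phi'(s),\qquad t_i\le s\ \Rightarrow\ \omega_i\ge-\Phi'(s).
\end{equation}
Suppose also that the eligible users' weights $\omega(z)$ are continuous and nondecreasing. A subset of $(0,1)$ of measure $n$ has supremum at least $n$, and its complement has infimum at most $n$. Hence
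\begin{equation}\label{eq:sort2}
-\Phi'(s)\ge\omega(n(s))\ \text{ if }n(s)>0,\qquad -\Phi'(s)\le\omega(n(s))\ \text{ if }n(s)<1,
\end{equation}
where $\omega(0)$ and $\omega(1)$ denote limits.

Now let $P(s):=\sup_z[p(z)+v(z)(t(z)-s)]$. This function is convex, nonincreasing and lower semicontinuous. By \eqref{eq:IC}, $P(t(z))=p(z)$, and $t(z)$ minimizes $v(z)s+P(s)$. Let $t_-$ and $t_+$ be the essential infimum and supremum of $t$. By \eqref{eq:sort2}, $-P'(s)=v(n(s))$ almost everywhere on $(t_-,t_+)$. So for almost every $z$,
\[
p(z)=P(t_+)+\int_{t(z)}^{t_+}v(n(s))\,ds,
\qquad\text{whence}\qquad
\int_0^1p=P(t_+)+\int_{t_-}^{t_+}(1-n(s))v(n(s))\,ds .
\]
By \eqref{eq:sort}, the users with time above $s$ are those with the lowest VoTs. Thus $\int_0^1vt=\int_0^\infty\int_0^{n(s)}v(z)\,dz\,ds$. Adding the two expressions gives
\[
\int_0^1(vt+\beta p)=\beta P(t_+)+\int_0^\infty K(n(s))\,ds .
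\]
Finally, $P(t_+)$ is the essential infimum of $p$. It is nonnegative, and it is zero if a positive share pays nothing. \qed

\subsection{Proof of Theorem \ref{thm:reduce}}\label{app:reduce}

Take an equilibrium as in the theorem and a mechanism, and suppose they satisfy \eqref{eq:match}. For (a), this holds with $\delta=0$. For (b), Proposition \ref{prop:exist} supplies the equilibrium for any mechanism and any $\delta>0$.

Let $t_i^\star$ be user $i$'s time in the mechanism plus $|\A|\delta$. This shift preserves \eqref{eq:IC}. It changes the mechanism's cost to a value $f^\star_\delta$ that tends to $f^\star$ as $\delta\to0$. Let $n_j(s)$ and $n_j^\star(s)$ be the shares of pair $j$'s eligible users with $t_i>s$ and with $t_i^\star>s$.

\paragraph{Step 1: Comparing bills.} Evaluate all plans at the equilibrium latencies and tolls. Let $t_j^0$ be the time of pair $j$'s fastest route. For $s\ge t_j^0$, let $\Phi_j(s)$ be the least bill of a plan with time at most $s$. This function is convex, nonincreasing and piecewise linear. Put $\pi_j:=-\Phi_j'$.

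By Proposition \ref{prop:floor}, each user $i$ of pair $j$ minimizes $\omega_it+b$, with $\omega_i$ as in \eqref{eq:omega}. So $b_i=\Phi_j(t_i)$, and $t_i$ minimizes $\omega_is+\Phi_j(s)$. Her plan in the mechanism takes time at most $t_i^\star$ at the equilibrium latencies. Hence $t_i^\star\ge t_j^0$, and that plan's bill is at least $\Phi_j(t_i^\star)$. Since $\tau\cdot x^\star\le\tau\cdot x$,
\begin{equation}\label{eq:bills}
0\le\sum_j\int_{i\in j}\big(\Phi_j(t_i)-\Phi_j(t_i^\star)\big)\,di
=\sum_j\int_{i\in j}\int_{t_j^0}^\infty\pi_j(s)\big(\one\{t_i^\star>s\}-\one\{t_i>s\}\big)\,ds\,di .
\end{equation}

\paragraph{Step 2: Comparing costs at one time level.} Fix $j$ and a point $s>t_j^0$ at which $\Phi_j$ is differentiable. Every ineligible user of pair $j$ satisfies
\begin{equation}\label{eq:inel}
v_i\one\{t_i>s\}+m\pi_j(s)\big(\one\{t_i^\star>s\}-\one\{t_i>s\}\big)\le\rho\,v_i\one\{t_i^\star>s\}.
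\end{equation}
This is clear when the indicators agree. If $t_i>s\ge t_i^\star$, it follows from \eqref{eq:sort} and $m\ge1$. If $t_i\le s<t_i^\star$, it follows from \eqref{eq:sort} and $m\le\rho$.

Among eligible users, the non-payers have the largest time, by \eqref{eq:IC}. So $z:=n_j(s)$ lies in $\{0\}\cup[q_j,1]$. Let $r:=n_j^\star(s)$. By \eqref{eq:sort2}, $\pi_j(s)\ge\lambda\psi_j(z)$ if $z>0$, and $\pi_j(s)\le\lambda\psi_j(z)$ if $z<1$. In all cases $\psi_j(z)$ is finite and $\pi_j(s)(r-z)\le\lambda\psi_j(z)(r-z)$. Then \eqref{eq:cert} gives
\begin{equation}\label{eq:el}
\lambda K_j(n_j(s))+m\pi_j(s)\big(n_j^\star(s)-n_j(s)\big)\le\rho\lambda K_j(n_j^\star(s)).
\end{equation}

\paragraph{Step 3: Summing.} Integrate \eqref{eq:inel} over ineligible users and add $d_j$ times \eqref{eq:el}. Then integrate over $s>t_j^0$ and sum over $j$. By \eqref{eq:bills}, the terms containing $\pi_j$ have a nonnegative total and can be dropped. The omitted levels $s<t_j^0$ contribute exactly $f_0$ to each cost. Proposition \ref{prop:levels} holds with equality for the equilibrium and as a lower bound for the mechanism. We obtain
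\[
f-f_0\le\rho(f_\delta^\star-f_0).
\]
This is (a) when $\delta=0$. It also gives $f\le\rho f^\star_\delta$, and letting $\delta\to0$ proves (b). \qed

\section{Section \ref{sec:hybrid} Proofs}

For $z\in(0,1)$, define
\[
R(z):=(1-z)v(z)=zg(z),\qquad M(z):=\int_0^zv+R(z)=\int_0^1\min\{v(s),v(z)\}\,ds .
\]
Let $u(z):=-\ln(1-z)$ and $K_0(z):=u(z)-(1-\beta)z$. These are the functions $M$ and $K$ for $v(z)=z/(1-z)$. Note that $K=M-(1-\beta)R\ge\beta M$ and $K_0(z)\ge\beta z+z^2/2$.

\begin{lemma}\label{lem:facts}
The function $K$ is nondecreasing, and continuous on $(0,1]$. Moreover:
\begin{enumerate}
\item[(i)] $K(r)\ge K(z)+(1-\beta)v(z)(r-z)$ for $0<z<r\le1$.
\item[(ii)] $K/K_0$ and $M/u$ are nonincreasing and at least $g$.
\item[(iii)] $K/R$ is nondecreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
Integrability of $v$ gives $R(z)\to0$ as $z\to1$, and hence continuity at $1$. We have $K'=(1-\beta)v+\beta(1-z)v'$, which gives monotonicity and (i).

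Since $g$ is nonincreasing, $K\ge gK_0$. By \eqref{eq:vprime}, $K'\le v+\beta g=gK_0'\le(K/K_0)K_0'$. This proves (ii) for $K$, and the same computation with $\beta=1$ proves it for $M$.

For (iii), write $K/R=\beta+\big(\frac1z\int_0^zv\big)/g(z)$. The numerator is nondecreasing and the denominator is nonincreasing.
\end{proof}

In the next two proofs $\alpha=\beta$, so $\lambda(1-\alpha)=1$. Inequality \eqref{eq:cert} is invariant under scaling of $v$, so we normalize $v(q)=1$. Then $\psi(0)=1$, and $\psi(z)=v(z)$ for $z\ge q$. With $\phi:=q/(1-q)$, we have
\begin{equation}\label{eq:atq}
g(q)=\frac1\phi,\qquad K(q)\le\Big(1+\frac\beta\phi\Big)q,\qquad \frac{\ln(1+\phi)}{\phi}\le M(q)\le1 .
\end{equation}
The case $z=1$ of \eqref{eq:cert} follows from the case $z<1$ by a limit, so we take $z<1$.

\begin{lemma}\label{lem:up}
Let $\rho\ge1$. Suppose that $K(q)\le mq$, that $m\le\rho M(q)$, and that $mr\le\rho K(r)$ for all $r\in[0,q]$. Then \eqref{eq:cert} holds whenever $r\ge z$.
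\end{lemma}
\begin{proof}
For $z=0$, we need $mr\le\rho K(r)$ on $[q,1]$ as well. There, Lemma \ref{lem:facts}(i) bounds $K$ below by an affine function with end values $K(q)$ and $M(q)$. The inequality holds for this function at both ends, and hence throughout.

For $q\le z\le r$, by Lemma \ref{lem:facts}(i) it suffices to show
\[
\big(m-\rho(1-\beta)\big)R(z)\le(\rho-1)K(z).
\]
By Lemma \ref{lem:facts}(iii), it suffices to check this at $z=q$. There it reads $K(q)+m(1-q)\le\rho M(q)$, which holds because the left side is at most $m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:common}}\label{app:common}

Here $\phi=\sqrt2\beta$ and $\rho=1+\beta/\phi$. Take $m:=\max\{1,K(q)/q\}$. It is the same for all pairs, since their normalized distributions coincide. By \eqref{eq:atq}, $1\le m\le\rho$.

\paragraph{The case $r\ge z$.} We verify the last two hypotheses of Lemma \ref{lem:up}; the first holds by the choice of $m$. Let $h:=K(q)/K_0(q)\ge g(q)$. We claim that
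\begin{equation}\label{eq:two}
m\le\rho M(q)\qquad\text{and}\qquad m\le\rho\beta h .
\end{equation}
If $m=1$, these follow from $M(q)\ge\ln(1+\sqrt2)/\sqrt2>0.62>1/\rho$ and from $\rho\beta h\ge\rho/\sqrt2>1$.

Suppose instead that $m=K(q)/q$. Since $M(q)\le1$,
\[
K(q)=M(q)-(1-\beta)(1-q)\le\big(q+\beta(1-q)\big)M(q)=\rho qM(q),
\]
which is the first claim. The second says $K_0(q)\le\rho\beta q$, that is, $u(q)-q\le\phi q/2$. After multiplying by $1+\phi$, it becomes
\begin{equation}\label{eq:chi}
\chi(\phi):=(1+\phi)\ln(1+\phi)-\phi\le\phi^2/2 .
\end{equation}
This holds because $\chi(0)=\chi'(0)=0$ and $\chi''(\phi)=1/(1+\phi)\le1$.

For $r\le q$, Lemma \ref{lem:facts}(ii) and \eqref{eq:two} now give
\begin{equation}\label{eq:slack}
\rho K(r)\ge\rho hK_0(r)\ge mr+g(q)r^2/2 .
\end{equation}
So Lemma \ref{lem:up} applies.

\paragraph{The case $r<z$.} Fix $r$. Let $z_0:=\max\{q,r\}$ and $L(z):=K(z)-mv(z)(z-r)$. We must show that $L(z)\le\rho K(r)$ for $z\ge z_0$. Since $m\ge1$,
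\[
L'=(1-\beta-m)v+\big(\beta(1-z)-m(z-r)\big)v'\le-\beta v+\big(\beta(1-z)-(z-r)\big)v' .
\]
The right side is affine in $v'$. Evaluating it at the two bounds in \eqref{eq:vprime} gives
\[
L'(z)\le g(z)\Big(\beta-\frac{z-r}{(1-z)^2}\Big)^+\le g(z_0)\Big(\beta-\frac{z-r}{(1-z_0)^2}\Big)^+ .
\]
Integrating, $L(z)\le L(z_0)+D$, where
\[
D:=\frac{g(z_0)}{2(1-z_0)^2}\Big[\big(\beta(1-z_0)^2-(z_0-r)\big)^+\Big]^2 .
\]

If $r\ge q$, then $L(z_0)=K(r)$. Using $K(r)\ge\beta rg(r)$,
\[
D=\frac{g(r)\beta^2(1-r)^2}{2}\le\frac{\beta(1-r)}{2r}K(r)\le(\rho-1)K(r),
\]
as required.

If $r<q$, then $L(z_0)=K(q)-m(q-r)\le mr$. Since $\beta(1-q)^2\le q$, we have
\[
\beta(1-q)^2-(q-r)\le\frac rq\,\beta(1-q)^2 .
\]
Hence $D\le g(q)r^2\beta^2/(2\phi^2)=g(q)r^2/4$, and \eqref{eq:slack} gives $L(z)\le\rho K(r)$.

This establishes \eqref{eq:cert}, and Theorem \ref{thm:reduce} applies. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

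Here $\phi=e^\beta-1$. Let $\gamma:=\phi/\beta\in(1,e-1)$ and $\rho:=1+\gamma$. Take $m:=1+1/\gamma=\rho/\gamma$, which lies in $[1,\rho]$ and does not depend on the pair.

By \eqref{eq:atq}, $K(q)\le mq$ and $\rho M(q)\ge\rho\beta/\phi=m$. For $r\le q$, we have $\rho K(r)\ge\rho\beta rg(q)=mr$. So Lemma \ref{lem:up} covers $r\ge z$. For $r<z$ with $z\ge q$, monotonicity of $v$ and $g$ gives
\[
K(z)-K(r)\le\big(v(z)+\beta g(z)\big)(z-r)\le m\,v(z)(z-r).
\]
Thus \eqref{eq:cert} holds, and Theorem \ref{thm:reduce} applies. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

All our lower bounds use the following highway, with \emph{capacity} $c$ and a small parameter $\eta>0$. The general purpose lane has latency $1$ and toll $\tau_2$. The express lane has latency $(x-c)^+/\eta$ and toll $\tau_1$. Call a flow \emph{jammed} if the express latency is at least $1$; every user's time is then at least $1$. Otherwise the express flow is below $c+\eta$, and that lane saves a time $\Delta\in(0,1]$.

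Let pair 1 consist of a unit mass of eligible users, with $v_1$ strictly increasing near $q$. Optionally, add a second such pair, entering by a ramp of zero latency, for which we require only $v_2(q)>v_1(q)$. Fix $r\in(0,1]$ and $\eta<\theta\le\min\{q,r\}$. Let $c$ be the total mass minus $\theta$.

\paragraph{Cost of the rule.} We claim that every $q$-calibrated equilibrium has $f/\lambda\ge(\theta-\eta)K_1(q)/q$. By Proposition \ref{prop:levels} and monotonicity of $K_1$, it suffices to show that pair 1's users below quantile $q$ have time at least $(\theta-\eta)/q$.

This is clear if the flow is jammed. Otherwise the general purpose lane carries flow above $\theta-\eta$. Let $\pi:=(1-\alpha)(\tau_1-\tau_2)/\Delta$. By Proposition \ref{prop:floor}, a user takes only the express lane if $\max\{v,w_j\}>\pi$, and only the other lane if $\max\{v,w_j\}<\pi$. Hence $\pi\ge v_1(q)$.

If $\pi>v_1(q)$, the users in question have time $1$. If $\pi=v_1(q)$, they supply all of the general purpose flow, and they have a common time by Proposition \ref{prop:floor}. Each therefore takes that lane with probability at least $(\theta-\eta)/q$. This proves the claim.

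\paragraph{A competing mechanism.} Choose a pair $j$. Send each of its users below quantile $r$ to the general purpose lane with probability $\theta/r$, free of charge. Charge the pair's other users $v_j(r)\theta/r$, and send all remaining traffic to the express lane. This satisfies \eqref{eq:IC}, so
\begin{equation}\label{eq:lottery}
\OPT/\lambda\le\theta K_j(r)/r .
\end{equation}
Letting $\eta\to0$, the supremum in the theorem is at least $\dfrac{K_1(q)/q}{K_j(r)/r}$.

\paragraph{Part 1.} Take $j=1$. With $v_1(z)=1+\varepsilon z$ and $r=1$, the ratio tends to $1+\beta/\phi$ as $\varepsilon\to0$. With $v_1(z)=\min\{z/(1-z),2\phi\}$ and $r\to0$, it tends to $K_0(q)/(\beta q)=1+\chi(\phi)/(\beta\phi)$. Both distributions are regular, which proves \eqref{eq:lower}. By \eqref{eq:chi}, its value at $\phi=\sqrt2\beta$ is $1+1/\sqrt2$.

The first term of the maximum decreases in $\phi$, and the second increases because $\chi$ is convex. Comparing $\phi$ with $\gamma\beta$, for any $\gamma>0$, shows that the maximum is at least $\min\{1/\gamma,\ \chi(\gamma\beta)/(\gamma\beta^2)\}$. For $\gamma=\sqrt2$, this tends to $1/\sqrt2$ as $\beta\to0$. For $\gamma=e-1$, it is at least $1/(e-1)$, because $\chi(s)/s^2$ is decreasing and $\chi(e-1)=1$.

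\paragraph{Part 2.} Take $j=2$, $v_1(z)=1+\varepsilon z$ and $v_2(z)=(1+\varepsilon)\min\{z/(\phi(1-z)),1\}$. Up to the factor $1+\varepsilon$, the quantity $K_2(r)/r$ tends to $\beta/\phi$ as $r\to0$ and equals $u/\phi$ at $r=1$, where $u:=\ln(1+\phi)$. So the supremum is at least
\[
\Big(1+\frac\beta\phi\Big)\frac{\phi}{\min\{\beta,u\}}=\frac{\beta+e^u-1}{\min\{\beta,u\}} .
\]
This increases in $u$ for $u\ge\beta$. For $u\le\beta$, its derivative has the sign of $(u-1)e^u+1-\beta\le(\beta-1)(e^\beta-1)<0$. The minimum is thus at $u=\beta$, where it equals $1+(e^\beta-1)/\beta$. \qed

\subsection{Proof of Theorem \ref{thm:pareto}}\label{app:pareto}

Let $\kappa:=1-\beta+\beta/k$, which equals $1/(\lambda(1-\alpha))$. Since $(1-z)v'=v/k$, we have $K'=\kappa v$. So $K$ is convex on $(0,1]$.

The tangent to $K$ at $z$ has intercept $K(z)-\kappa zv(z)$. This decreases strictly from $\beta c_j$ to $-\infty$ as $z$ goes from $0$ to $1$. Let $q$ be its zero, which does not depend on $c_j$.

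Take $m=\rho=1$. For $q\le z<1$, the left side of \eqref{eq:cert} is the tangent at $z$, evaluated at $r$. For $z=0$, it is the tangent at $q$. These tangents lie below $K$ on $(0,1]$ by convexity, and at $r=0$ because their intercepts are nonpositive. The case $z=1$ is void, since $\psi(1)=\infty$. Theorem \ref{thm:reduce} applies. \qed

\subsection{Proof of Remark \ref{rem:needed}}\label{app:needed}

Take a unit mass of eligible users, half with VoT $\varepsilon<1/3$ and half with VoT $1$. Use the highway of Appendix \ref{app:lower} with $c=1/2-\varepsilon$ and $\eta<\varepsilon$. Send the low group to the general purpose lane for free. Sell the high group the express lane with probability $1-2\varepsilon$, at price $\varepsilon$. This mechanism has $f/\lambda\le2\varepsilon$.

A jammed hybrid equilibrium has $f/\lambda\ge1/2$. In any other, the express flow is below $1/2$. Some users of the high group then take the general purpose lane, so $(1-\alpha)(\tau_1-\tau_2)\ge\Delta$. Every user takes at least the express share covered by the credit, so that share is below $1/2$. Each user of the high group therefore has $vt+p\ge1/2$. Hence $f/\lambda\ge\beta/4$, and the ratio is unbounded as $\varepsilon\to0$. \qed

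\section{Section \ref{sec:pure} Proofs}\label{app:pure}

\subsection{Proof of Theorem \ref{thm:pure}, Part 1}

We apply Theorem \ref{thm:reduce} with $\alpha=0$, $m=1$ and $\rho=\Lambda/\beta$. Fix a pair, and let $G(V):=\int_0^1\min\{v(z),V\}\,dz$. The ratio $G(V)/V$ is continuous and nonincreasing, with limits $1$ at zero and $0$ at infinity. Choose the floor $w$ so that $G(w)=w/\lambda$. Let $q\in(0,1]$ be the share of eligible users with VoT below $w$.

For $z\in\{0\}\cup[q,1]$, put $V:=\lambda\psi(z)\ge w$. Then $K(z)=G(V)-(1-z)V/\lambda$. For $z=0$ this is the choice of $w$. For $q\le z<1$ it holds because $V=v(z)$, and for $z=1$ because $V\ge\sup v$. So the left side of \eqref{eq:cert} equals
\[
L(V):=G(V)-(1-r)V/\lambda .
\]
For $V\ge w$ we have $G(V)\le V/\lambda$, and hence $L(V)\le rG(V)$. This settles $r=0$ and $r=1$.

Let $0<r<1$. Since $K\ge\beta M$, it suffices to show $L(V)\le\Lambda M(r)$. Define $z^\dagger$ by $1-z^\dagger=(1-r)/\lambda$. The right derivative of $G$ at $V$ is the share of VoTs above $V$, so $L$ is nonincreasing for $V\ge v(z^\dagger)$. Therefore, for all $V\ge w$,
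\[
L(V)\le r\,G\big(\max\{w,v(z^\dagger)\}\big)=r\max\{G(w),M(z^\dagger)\}.
\]
By Lemma \ref{lem:facts}(ii) and $u(r)\ge r$,
\[
rM(z^\dagger)\le rM(r)\,\frac{u(r)+\ln\lambda}{u(r)}\le(1+\ln\lambda)M(r)\le\Lambda M(r).
\]

For the other term, let $\nu:=M(r)/r\ge g(r)$. Then $\int_0^rv\le\nu$, and $v(z)\le\nu z/(1-z)$ for $z\ge r$. Thus
\[
G(w)\le\nu+\int_0^1\min\Big\{\frac{\nu z}{1-z},w\Big\}dz=\nu\Big(1+\ln\Big(1+\frac w\nu\Big)\Big).
\]
Since $w=\lambda G(w)$, the number $s:=G(w)/\nu$ satisfies $s\le1+\ln(1+\lambda s)$. By concavity of the right side, $s\le\Lambda$. That is, $rG(w)\le\Lambda M(r)$, which proves \eqref{eq:cert}.

Finally, the equation defining $\Lambda$ gives $\Lambda=\ln\lambda+O(\ln\ln\lambda)$, and $\beta\to1$. \qed

\subsection{Proof of Theorem \ref{thm:pure}, Parts 2 and 3}

Use the highway of Appendix \ref{app:lower} with $c=1-\theta$ and $\eta=\theta^2$, where $0<\theta<1$. Let there be a unit mass of eligible users, all with VoT at least $\sigma$, and possibly some ineligible users. We claim that
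\begin{equation}\label{eq:disc}
\DISC/\lambda\ge\beta\sigma .
\end{equation}
The bound is clear for a jammed equilibrium. Otherwise the express flow is below $1$, so some eligible users take the general purpose lane. The discounted express toll is then at least $\sigma\Delta$. An eligible trip contributes at least $\sigma$ to $vt+\beta p$ on the general purpose lane, and at least $\sigma(1-\Delta)+\beta\sigma\Delta$ on the express lane. This proves \eqref{eq:disc}.

\paragraph{Part 2.} Take $v\equiv1$ and no ineligible users. Then $\DISC/\lambda\ge\beta$, while \eqref{eq:lottery} with $r=1$ gives $\OPT/\lambda\le\theta$. Let $\theta\to0$.

\paragraph{Part 3.} For large $\lambda$, set
\[
\sigma:=\frac1{\ln\lambda},\qquad\theta:=\sigma^3,\qquad\bar v:=\lambda\sigma^4,\qquad v(z):=\min\Big\{\frac{z+\sigma}{1-z},\ \bar v\Big\}.
\]
This distribution is regular, and $v\ge\sigma$. Add a unit mass of ineligible users with VoT $2\bar v$.

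To bound $\OPT$, send the ineligible users to the general purpose lane. Treat the eligible users as in \eqref{eq:lottery}, with $r=\sqrt\sigma$. Since $K(r)\le v(r)$,
\[
\frac{\OPT}{\lambda}\le\theta\,\frac{1+\sqrt\sigma}{1-\sqrt\sigma}+2\sigma^4=(1+o(1))\,\theta .
\]
By \eqref{eq:disc}, $\DISC/\OPT\ge(1-o(1))\ln^2\lambda$.

Now take a CBCP equilibrium that is not jammed. Some ineligible users take the general purpose lane, so $\tau_1-\tau_2\ge2\bar v\Delta$. An eligible user's cost therefore falls strictly with her express share while her bill is below the credit, and rises strictly afterwards. All eligible users thus choose the same express share, which is below $1-\theta+\theta^2$. So each has time at least $\theta-\theta^2$. The same time bound holds in a jammed equilibrium. Hence
\[
\frac{\CRED}{\lambda}\ge(\theta-\theta^2)\int_0^1v\ \ge\ (\theta-\theta^2)\ln(1+\bar v)=(1-o(1))\,\theta\ln\lambda ,
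\]
which completes the proof. \qed

\end{document}
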